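# Integrating overlapping causal structures: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When studies record different but overlapping sets of variables, one would like to list every causal structure that agrees with all of them. Tillman, Danks and Glymour proposed the ION algorithm for this task and sketched proofs that it is sound and complete. The completeness claim is false for the algorithm as printed: with three variables and error-free input, it can miss the true structure. We repair three steps and show by example that none of them can be left as it was. For the repaired algorithm we prove both original statements, with no added assumptions on the input. The proof follows a single ancestral graph through the search. It uses neither orientation rules nor a characterization of Markov equivalence.

## 1 Introduction

Evidence about a causal system often comes from several studies, none of which records every variable of interest. A procedure such as FCI [1] summarizes each study by a partial ancestral graph (PAG). It remains to find the PAGs over all the variables that agree with these summaries. The Integration of Overlapping Networks (ION) algorithm of Tillman, Danks and Glymour [2] searches for them by deleting and orienting edges of a complete graph. Their main result says that the search returns only such PAGs (soundness) and returns all of them (completeness). The proofs are sketches, and they appeal to Zhang's theorem that a certain list of orientation rules is sound and complete [3][4], which has a long proof.

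Later work has taken two routes. The IOD algorithm of Tillman and Spirtes [5], extended in [6] and [7], enumerates adjacencies and colliders and finishes each candidate with Zhang's rules, so it also rests on his theorem. Other methods pass the problem to a constraint solver. Those in [8][9][10] report the features that all solutions share. ION-C [11] lists solutions, but these are DAGs over the recorded variables, which excludes common causes that no study records.

We give a short, direct proof. It cannot be a proof for the pseudocode exactly as printed, because **Theorem 3.2 of [2] is false for that pseudocode**. We therefore repair the algorithm, keeping its stages and its output specification, and prove that it is sound and complete for arbitrary input PAGs, with latent common causes allowed.

The simplification is to track one member of an equivalence class instead of its PAG. That member has no undetermined marks, so the changes leading to it already form a hitting set, and it is itself a witness for every test the search makes along the way. The only outside result used is the standard fact that ancestral graphs can be marginalized.

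The stages of the algorithm are due to [2], as is the plan of showing that some intermediate graph contains the target. Reasoning about the edges and marks of one unknown graph is the viewpoint of [8][9][10]. Two of our repairs have counterparts in IOD, which branches on orientations and may delete an edge between dependent variables. We recall similar departures from the pseudocode in the Tetrad implementation of ION, but have not checked them. Our counterexamples concern only the published text.

Section 2 fixes terminology. Section 3 gives the algorithm and the proofs. Section 4 gives the counterexamples, and section 5 concludes.

## 2 Formal preliminaries

A *partial graph* has finitely many nodes and at most one edge between two distinct nodes. Each end of an edge is marked by a tail, an arrowhead or a circle. A *change* either deletes an edge or replaces a circle by a tail or an arrowhead. A *set of changes* assigns at most one mark to each circle, and $\mathcal K[C]$ denotes $\mathcal K$ after the replacements and then the deletions in $C$. We say that $\mathcal B$ *refines* $\mathcal K$, written $\mathcal B\preceq\mathcal K$, if $\mathcal B=\mathcal K[C]$ for some $C$. Refinement is reflexive and transitive, and $C\subseteq D$ implies $\mathcal K[D]\preceq\mathcal K[C]$.

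A *mixed graph* is a partial graph whose edges are all directed ($\to$) or bidirected ($\leftrightarrow$). In a mixed graph, $X$ is an *ancestor* of $Y$ if $X=Y$ or a directed path leads from $X$ to $Y$. A *trail* is a sequence of distinct nodes, each adjacent to the next. An interior node of a trail is a *collider* if both trail edges have arrowheads at it. A trail between $X,Y\notin\mathbf Z$ is *active* given $\mathbf Z$ if each collider is an ancestor of a node in $\mathbf Z$ and no other interior node lies in $\mathbf Z$. If there is such a trail, $X$ and $Y$ are *d-connected* given $\mathbf Z$. Otherwise they are *d-separated*.

A trail is *possibly active* given $\mathbf Z$ in a partial graph $\mathcal K$ if it is an active trail given $\mathbf Z$ in some mixed graph refining $\mathcal K$. (The wording in [2] mentions only the circles on the trail. We let the others be replaced too, since they determine which colliders are ancestors of $\mathbf Z$.) A mixed graph can be changed only by deletions, and these create no trails or ancestors. Hence:

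> **(∗)** In a mixed graph, a trail is possibly active if and only if it is active.

A *maximal ancestral graph* (MAG) is a mixed graph in which

1. an edge between $X$ and $Y$ has a tail at $X$ exactly when $X$ is an ancestor of $Y$, and
2. any two nonadjacent nodes are d-separated given some set.

Condition 1 is the usual ban on directed and almost directed cycles. Every DAG is a MAG. As in [2], there are no selection variables, and so no undirected edges.

MAGs over the same nodes are *equivalent* if they have the same d-separations. Adjacent nodes are never d-separated, so equivalent MAGs have the same adjacencies. The *PAG* of $\mathcal M$, written $\mathrm{PAG}(\mathcal M)$, has these adjacencies, the marks shared by all MAGs equivalent to $\mathcal M$, and circles elsewhere. Its d-separations and d-connections are those of $\mathcal M$.

**Marginalization** (Richardson and Spirtes [12, section 4.2, Theorem 4.18 and Corollary 4.19]). *For a MAG $\mathcal M$ and a subset $\mathbf W$ of its nodes, there is a MAG $\mathcal M_{\mathbf W}$ over $\mathbf W$ whose d-separations are those of $\mathcal M$ that involve only nodes of $\mathbf W$. An edge of $\mathcal M_{\mathbf W}$ between $X$ and $Y$ has a tail at $X$ exactly when $X$ is an ancestor of $Y$ in $\mathcal M$.*

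## 3 The repaired ION algorithm

The input consists of PAGs $\mathcal G_1,\dots,\mathcal G_k$ over subsets $\mathbf V_1,\dots,\mathbf V_k$ of $\mathcal V$. A d-separation or d-connection is *required* if it holds in some $\mathcal G_i$. A MAG or PAG over $\mathcal V$ is *consistent* if it has all the required d-separations and d-connections. A partial graph *passes* if every required d-connection has a possibly active trail in it. This is the test described in [2], that the graph does not force a forbidden d-separation.

Algorithm 1 keeps the line numbers of [2]. Daggers mark the lines affected by the repairs.

```
Input:  PAGs G_1, ..., G_k
Output: a set Out of PAGs over V

 1   K ← the graph joining all pairs in V, with circles at all ends
 2   Kept ← ∅;  Out ← ∅
 3†  Delete from K each edge whose nodes are nonadjacent in some G_i,
       copy the inputs' tails and arrowheads to the other edges, propagate
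 4   PAT ← all (p, Z) such that the trail p is possibly active given Z
       in K and its end nodes are required to be d-separated given Z
 5   PC ← the inclusion-minimal sets C of changes such that no member
       of PAT is possibly active in K[C]   (the minimal hitting sets)
 6   for C in PC do
 7†      A ← K[C], propagated
 8       if A passes then put A in Kept
 9   end
10   for A in Kept do
11       Take A out of Kept
12       Label every edge of A removable
13†      Unlabel each edge e such that A − e does not pass
14†      PR ← all MAGs obtained from A by deleting zero or more
           removable edges and replacing all remaining circles
15       for M in PR do
16†          H ← PAG(M)
17           if M passes then put H in Out
18       end
19   end
```

**Algorithm 1:** ION with three repairs

If two inputs prescribe opposite marks at line 3, the circle is left in place. The repairs are as follows.

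**(a) Protected edges (line 13).** The printed algorithm protects every edge whose nodes are d-connected given $\emptyset$ in some input. We protect an edge only if deleting it makes a required d-connection impossible.

**(b) Branching (lines 14 and 16).** The printed algorithm branches here only on deletions, and then propagates. We also branch on the remaining marks, and then take the PAG.

**(c) Propagation (lines 3 and 7).** Propagation is meant to add changes entailed by those already made. Zhang's rules can add others when the adjacencies are not yet final. For us, to *propagate* is to make any further changes such that every consistent MAG that refined the graph still refines it. Making no changes qualifies and is the default. So does placing an arrowhead on a circle opposite a tail. The theorems hold for every choice.

Below, $\mathcal K$ is the graph at the end of line 3. We first show that the algorithm is *sound*: nothing it returns contradicts an input.

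**Theorem 3.1** (soundness). *Every d-separation and every d-connection that holds in an input PAG holds in each PAG returned by Algorithm 1.*

*Proof.* Suppose $\mathrm{PAG}(\mathcal M)$ is added at line 17. Then $\mathcal M$ passes, so by (∗) it has every required d-connection. By construction, $\mathcal M\preceq\mathcal K[C]\preceq\mathcal K$ for some $C\in\mathbf{PC}$. An active trail of $\mathcal M$ that violated a required d-separation would be possibly active in $\mathcal K$, and so would be listed in $\mathbf{PAT}$. It would also be possibly active in $\mathcal K[C]$, contrary to line 5. □

The algorithm is also *complete*: it overlooks no structure that fits the inputs.

**Theorem 3.2** (completeness). *If a PAG $\mathcal H$ over $\mathcal V$ has every d-separation and every d-connection that holds in an input PAG, then Algorithm 1 returns $\mathcal H$.*

*Proof.* Fix any MAG $\mathcal M$ with $\mathrm{PAG}(\mathcal M)=\mathcal H$. It is consistent, so every graph that it refines passes, with $\mathcal M$ supplying the active trails. We follow $\mathcal M$ through the three stages.

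*Line 3.* Nodes that are nonadjacent in $\mathcal G_i$ are d-separated there by some set. The same set d-separates them in $\mathcal M$, so they are nonadjacent in $\mathcal M$. Next, $\mathcal M_{\mathbf V_i}$ has exactly the d-separations of $\mathcal G_i$, so it has the adjacencies of $\mathcal G_i$ and all its tails and arrowheads. On a common edge, $\mathcal M$ and $\mathcal M_{\mathbf V_i}$ have the same marks, because both take them from ancestry in $\mathcal M$. Thus every mark copied to an edge of $\mathcal M$ agrees with $\mathcal M$. So $\mathcal M$ refines the graph before propagation, and hence $\mathcal M\preceq\mathcal K$.

*Lines 4–9.* Write $\mathcal M=\mathcal K[D]$. By consistency and (∗), no member of $\mathbf{PAT}$ is possibly active in $\mathcal K[D]$. The finite set $D$ therefore contains some $C\in\mathbf{PC}$, and $\mathcal M\preceq\mathcal K[C]$. So $\mathcal M$ refines the graph $\mathcal A$ formed from $C$ at line 7, which therefore passes and is kept.

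*Lines 10–19.* If an edge $e$ of $\mathcal A$ is absent from $\mathcal M$, then $\mathcal M\preceq\mathcal A-e$. So $\mathcal A-e$ passes and $e$ stays removable. Hence $\mathcal M\in\mathbf{PR}$. Since $\mathcal M$ passes, line 17 adds $\mathcal H$. □

Marginalization was used only to justify copying marks at line 3. If that shortcut is dropped, the output is the same and the proofs use no outside result. Line 16 needs no orientation rules either. The proof shows that *every* consistent MAG is accepted at line 17. One can therefore compute the PAGs at the end, by grouping the accepted MAGs according to their d-separations and keeping the marks common to each group.

Asymptotic correctness follows. Suppose the data come from a distribution that is Markov and faithful to a DAG $\mathcal D$ whose nodes include $\mathcal V$. Suppose also that each $\mathcal G_i$ equals $\mathrm{PAG}(\mathcal D_{\mathbf V_i})$ with probability tending to one. Then all $k$ equalities hold together with probability tending to one. When they do, the output consists exactly of the PAGs that match the true conditional independences within every $\mathbf V_i$, and it includes $\mathrm{PAG}(\mathcal D_{\mathcal V})$.

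The argument also covers the branch and bound version suggested in [2]. Split $\mathbf{PAT}$ into batches, for instance by trail length, and run lines 5–9 for each batch on every survivor of the previous batch. For soundness, an accepted MAG refines, for each batch, a graph in which no member of that batch is possibly active. For completeness, repeat the middle step of the proof once per batch, replacing $\mathcal K$ by a survivor that $\mathcal M$ refines.

For a graph with $m$ edges, line 14 examines at most $4^m$ candidates, compared with $2^m$ in [2]. One can instead finish in the manner of IOD, without listing all MAGs. For each graph obtained from $\mathcal A$ by deleting removable edges, reset the marks to circles and run Zhang's rules. Follow both answers whenever a rule consults the underlying MAG, and return those results that are consistent PAGs. This final test gives soundness. For completeness, our proof shows that the adjacencies of each consistent $\mathcal M$ are reached. Zhang's theorem [3][4] states that the rules, started from these adjacencies and answered from $\mathcal M$, produce $\mathrm{PAG}(\mathcal M)$. Only this optional variant uses that theorem.

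## 4 Counterexamples

Each example shows that one printed step makes the algorithm incomplete, whether or not the other two are repaired. All the inputs are exact marginal PAGs of a DAG.

**Example 4.1** (protected edges). Let the true DAG be $X\to Z\to Y$, with one study recording $\{X,Y\}$ and another recording $\{Y,Z\}$. The inputs are

$$X\circ\!\!-\!\!\circ Y\qquad\text{and}\qquad Y\circ\!\!-\!\!\circ Z .$$

No d-separation is required. So $\mathcal K$ is the triangle with circles at all ends, $\mathbf{PAT}$ is empty, and $\mathcal K$ is the only graph kept at line 8. Since $X$ and $Y$ are d-connected given $\emptyset$ in the first input, the printed line 13 protects their edge, and every output contains it. The true PAG, $X\circ\!\!-\!\!\circ Z\circ\!\!-\!\!\circ Y$, is consistent but is not returned. This refutes Theorem 3.2 of [2] as printed.

**Example 4.2** (branching). Take the same inputs. Only one graph reaches line 10, so branching on deletions alone gives at most one output for each set of adjacencies. But

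$$X\circ\!\!-\!\!\circ Y\circ\!\!-\!\!\circ Z\qquad\text{and}\qquad X\circ\!\!\!\to Y\leftarrow\!\!\!\circ Z$$

are distinct consistent PAGs with the same adjacencies. At least one is missed.

**Example 4.3** (propagation). Consider two DAGs on five nodes:

$$\mathcal M:\quad 1\to2\to3\leftarrow5,\quad 3\to4;$$
$$\mathcal M':\quad 1\to2\to3\leftarrow5,\quad 2\to4\to3 .$$

Let the studies record $\{1,3,5\}$ and $\{1,2,4\}$. In both DAGs, node 3 is a collider on every trail from 1 to 5, and node 2 is a noncollider on every trail from 1 to 4. So 1 and 5 are d-separated given $\emptyset$, and 1 and 4 are d-separated given $\{2\}$. The directed paths and the trail $1\to2\to3\leftarrow5$ rule out every other d-separation within a study. Both DAGs therefore yield the inputs

$$1\circ\!\!\!\to3\leftarrow\!\!\!\circ5\qquad\text{and}\qquad 1\circ\!\!-\!\!\circ2\circ\!\!-\!\!\circ4 .$$

After the transfer at line 3, the edge 1–3 has an arrowhead at 3, the edge 3–4 is present, and 1 and 4 are nonadjacent. In this configuration, Zhang's rule $\mathcal R1$ orients $3\to4$ if the edge 3–4 still has a circle at 3. So once the rules have been exhausted, in any order, that circle has become a tail or an arrowhead.

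Either mark loses a solution. Equivalent MAGs have the same *unshielded* colliders, meaning those whose two neighbors on the trail are nonadjacent [3, Proposition 1]. Since $5\to3\leftarrow4$ is one in $\mathcal M'$, every MAG equivalent to $\mathcal M'$ has an arrowhead at 3 on the edge 3–4. In $\mathcal M$, the triple $2\to3\leftarrow5$ is an unshielded collider and $5\to3\to4$ is an unshielded noncollider. So every MAG equivalent to $\mathcal M$ has a tail there. The rule fails because it treats the edge 1–3 as present, although neither DAG contains it.

## 5 Conclusions

The printed ION algorithm can miss consistent structures, including the true one. After three repairs it has the guarantees stated in [2]. Soundness holds because further changes cannot revive a blocked trail. Completeness holds because the changes leading to any consistent MAG contain a minimal hitting set.

We make no claim of improved running time, and the search remains exponential in the worst case. If the inputs admit no common structure, the algorithm correctly returns the empty set. Extracting useful conclusions from such inputs is a separate statistical problem, treated in [5] and [10].
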